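# The exact number of smooth control barrier functions for constrained attitude maneuvers with bounded torque

Claude

*Autonomous unpublished manuscript*

**Abstract.** A union of safe cells is often handled by merging the cells into one smooth control barrier function. We determine how far such merging can go when the input is bounded. We count barrier functions that each keep their own set invariant under a smooth static feedback. Consider a fully actuated mechanical system with $n\ge2$ degrees of freedom, no potential, and inputs in a compact convex neighborhood of zero. For any bounded, connected, open constraint region, $2n$ barrier functions cover any compact subset of the interior of the viability kernel, and their feedbacks stabilize a prescribed configuration. For norm-bounded inputs there are $2n$ cells for which $2n-1$ functions do not suffice. The worst-case number for the rigid body is therefore six. For general control-affine systems of dimension $d$ with compact convex input sets, $d+1$ functions cover any compact set of states that can reach the interior of one given barrier set.

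## I. Introduction

A spacecraft that reorients near the Sun must keep its instruments out of forbidden directions while using limited torque. The states from which this is possible form the viability kernel. A control barrier function certifies part of this kernel and turns safety into one linear constraint on the input [2].

Two approaches are used to enlarge the certified part. The first merges several certificates, through a maximum [3], a soft maximum [4], or a compatibility condition on backup controllers [5]. Its converse theory starts from a set that already has a safe controller [6], and the obstructions in [7], [8] concern a single prescribed set. The second approach keeps many local controllers, as in sequential composition [9], LQR-trees [10] and patchy feedback [11], [12]. The number of pieces then depends on the environment and on the accuracy. Without state constraints, one smooth feedback can stabilize almost every state of an asymptotically controllable system [13]. On a closed manifold, two vector fields can stabilize every state if switching is allowed [14].

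Tan and Dimarogonas [1] describe the safe attitudes by overlapping cells on $SO(3)$. They replace the maximum over the cells by one smooth barrier function, giving up a margin that can be made arbitrarily small. Their torque is unrestricted, and they prove invariance but not convergence. We ask what remains of this idea under a torque limit: how many smooth barrier functions are needed to certify the viability kernel up to an arbitrarily small margin?

The worst-case answer is six, independently of the number of cells and of the margin. It follows from the last two of our three results.

1. For a control-affine system of dimension $d$ with a compact convex input set, $d+1$ barrier functions cover any compact set of states that can reach the interior of a given barrier set (Theorem 1).
2. For the fully actuated mechanical systems (2) with $n\ge2$, $2n$ barrier functions cover any compact subset of the interior of the viability kernel, and their feedbacks stabilize the target. With $k<2n$ functions, one loses only an arbitrarily small neighborhood of a set of codimension $k$ (Theorem 2).
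3. For norm-bounded inputs, both the number $2n$ and the codimension $k$ are optimal, even if convergence is not required (Theorem 3).

It is classical that a continuous controller cannot always choose between passing an obstacle on the left and on the right [15]. Theorem 3 finds the full extent of this obstruction. Bounds of the form "dimension plus one" are familiar from Lusternik–Schnirelmann category and motion planning [16], where the paths need not obey dynamics or come from a feedback. To our knowledge, no bound independent of the environment was known for barrier functions with bounded inputs.

## II. Preliminaries and problem formulation

Smooth means $C^\infty$. We write $\mathcal H^\beta$ for Hausdorff measure and $\dim$ for Hausdorff dimension, with $\dim\emptyset=-1$. As in [1], we use a smooth nondecreasing step $\chi$ that vanishes exactly on $(-\infty,0]$ and satisfies $\chi(t)+\chi(1-t)=1$.

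Consider the smooth system
$$\dot x=f(x)+g(x)u,\qquad x\in X,\quad u\in U. \tag{1}$$
The $d$-dimensional manifold $X$ is the set of safe states, and $U\subset\mathbb R^m$ is compact and convex with nonempty interior. A *feedback* is a smooth map $\kappa:X\to\operatorname{int}U$, and $f_\kappa=f+g\kappa$. Convex combinations of feedbacks with smooth weights are feedbacks.

A *barrier* is a smooth function $b:X\to\mathbb R$, together with a feedback $\kappa$, such that $C_b=\{b\ge0\}$ is compact and $L_{f_\kappa}b>0$ on $\{b=0\}$. By compactness, for large $\alpha$ the usual constraint
$$L_fb+L_gb\,u+\alpha b\ge0,\qquad u\in U,$$
is strictly feasible on $C_b$, including the states where $L_gb=0$. The barrier *stabilizes* $x^*$ if $\kappa$ makes $x^*$ asymptotically stable with $C_b$ in its basin. Barriers $b_1,\dots,b_k$ *cover* $K$ if $K\subset\bigcup_i\{b_i>0\}$.

**Lemma 1.** *Let $b_0$ be a barrier with feedback $\kappa$. Suppose all $\kappa$-trajectories from a compact set $C$ reach $\{b_0>0\}$. Then one barrier $b$ with the same feedback covers $C$, and all $\kappa$-trajectories from $C_b$ reach $\{b_0>0\}$.*

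*Proof.* Multiply $f_\kappa$ by a positive function to make it complete, and let $\Phi_t$ be the resulting flow. The open sets $\Phi_T^{-1}\{b_0>0\}$ increase with $T$ and cover $C$. Take $b=b_0\circ\Phi_T$ with $T$ large. The strict inequality is preserved because $\Phi_T$ preserves the rescaled field. ∎

We use three classical facts.

- **Slicing** [17, Ch. 7]. If $\mathcal H^\beta(E)=0$ with $\beta\ge1$, and $\pi$ is a Lipschitz real function, then $\mathcal H^{\beta-1}(E\cap\pi^{-1}(c))=0$ for almost every $c$.
- **Szpilrajn's theorem** [18, Ch. VII]. If $E$ is compact and $\mathcal H^l(E)=0$ for an integer $l\ge0$, then $E$ has finite covers by arbitrarily small compact sets with no point in more than $l$ of them.
- **The KKM lemma** [19]. If closed sets $F_1,\dots,F_l$ cover the simplex $\{\lambda\in\mathbb R^l:\lambda\ge0,\ \sum\lambda_j=1\}$, and each $F_j$ misses the facet $\lambda_j=0$, then they have a common point.

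The next lemma is a parametric form of Sard's theorem, in the spirit of Yomdin [20].

**Lemma 2.** *Let $E\subset X$ satisfy $\dim E\le e$ for an integer $e\ge0$. Let $F$ be smooth on an open subset of $X\times\mathbb R$. For almost every $c$, the set*
$$\{x\in E:\ F(x,t)=c\text{ and }\partial_tF(x,t)=0\text{ for some }t\}$$
*has dimension at most $e-1$. In particular, this holds for the level sets in $E$ of a smooth function of $x$ alone.*

*Proof.* See the Appendix.

A *fully actuated mechanical system* on a connected Riemannian $n$-manifold $M$ is
$$\nabla_{\dot q}\dot q=B(q)u,\qquad u\in U,\quad 0\in\operatorname{int}U. \tag{2}$$
Here $B(q):\mathbb R^m\to T_qM$ is smooth and onto, with smooth right inverse $B^\dagger$. The safe region is a connected open set $Q\ne M$ with compact closure. Thus $X=TQ$, $x=(q,v)$ and $d=2n$. The rigid body
$$\dot R=R[\omega]_\times,\qquad J\dot\omega+[\omega]_\times J\omega=u \tag{3}$$
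is the case $M=SO(3)$ with the metric $\omega^\top J\omega$. The *viability kernel* $\mathcal V$ consists of the states from which some measurable input keeps $q(t)\in Q$ for all $t\ge0$.

**Lemma 3.** *For every $q^*\in Q$, the set $\operatorname{int}\mathcal V$ consists exactly of the states that can be steered within $X$ to $x^*=(q^*,0)$ in finite time. It contains $(q,\lambda v)$ whenever $(q,v)\in\mathcal V$ and $0\le\lambda<1$.*

*Proof.* See the Appendix.

### A. Problem formulation

For a compact set $K\subset X$, let $\mathcal N(K)$ be the least number of barriers that cover it. Each barrier must be valid by itself, so that one can be selected at $t=0$ and kept forever. Switching certificates whose pieces are not individually invariant are not counted.

**Problem 1 (certification).** Bound $\mathcal N(K)$ for compact $K\subset\operatorname{int}\mathcal V$, independently of $Q$ and $K$, using barriers that stabilize $x^*$.

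**Problem 2 (limits of merging).** Find the best such bound, and determine what is lost with fewer barriers.

Sections III and IV solve Problem 1, and Section V solves Problem 2.

## III. Barrier construction over cells

In this section the system is (1), and may be underactuated. Fix a barrier $b_0$ with feedback $\kappa_0$. Let $\mathcal S(b_0)$ be the set of states that can be steered within $X$ to $\{b_0>0\}$, and let $K\subset\mathcal S(b_0)$ be compact.

### A. Chains of cells

A *chain* consists of smooth functions $r_0=b_0,r_1,\dots,r_p$ with compact cells $\{r_j\ge0\}$, and feedbacks $\kappa_0,\dots,\kappa_p$. Writing $f_j=f_{\kappa_j}$, we require
$$L_{f_j}r_j>0\quad\text{on }\{r_j\ge0\}\setminus\bigcup_{i<j}\{r_i>0\},\qquad j\ge1. \tag{4}$$
This is a version of the patches of Ancona and Bressan [11].

**Lemma 4.** *Some chain satisfies $K\subset\bigcup_j\{r_j>0\}$.*

*Proof.* Let $A$ be the union of the sets $\{r_j>0\}$ over all chains. Chains can be concatenated, so one chain covers any compact subset of $A$.

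Suppose a constant input in $\operatorname{int}U$ steers $x\notin A$ to $x'\in A$, arriving at $x'$ first at time $T$. The arc is embedded. Near it there are coordinates $(t,\xi)$ in which the field is $\partial_t$ and $x=(0,0)$. For small $\eta$, choose a smooth $a\le1$ with $a(-\eta)=0$, with $a'>0$ for $t\le T$, and with $a<0$ for $t>T+\eta$. Put $r=a(t)-|\xi|^2/\rho^2$, extended to $X$ with negative values.

For small $\rho$, the compact set $\{r\ge0,\ t\ge T\}$ lies in $A$. Appending $r$ to a chain that covers this set preserves (4). Hence $x\in A$, a contradiction.

Thus $A$ contains every state that reaches $\{b_0>0\}$ under a piecewise constant input in $\operatorname{int}U$. These inputs are $L^1$-dense and the target is open, so $A\supset\mathcal S(b_0)$. ∎

### B. Smoothing with generic thresholds

**Proposition 1.** *Let $E\subset K$ satisfy $\dim E\le e$ for an integer $e\ge0$. There is a compact $Z\subset K$ with $\dim(E\cap Z)\le e-1$ such that one barrier covers any given compact subset of $K\setminus Z$. It stabilizes $x^*$ if $b_0$ does.*

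*Proof.* Take the chain of Lemma 4. By compactness there is $\bar c>0$ such that $L_{f_0}b_0>0$ on $\{0\le b_0\le2\bar c\}$, and such that for all $c_j\in(0,\bar c)$ the functions $r_j-c_j$ still satisfy (4) and cover $K$.

*Itineraries.* For $x\in K$, let $j$ be the least index with $r_j(x)\ge c_j$. If $j\ge1$, follow $f_j$ until $r_i=c_i$ for some $i<j$. This takes finite time, because until then $r_j$ increases at a rate bounded away from zero on a compact set. Continue with the least such $i$, and stop at index $0$.

Call $x$ *regular* if $r_i(x)\ne c_i$ for all $i$, and at every switch exactly one $i<j$ has $r_i=c_i$, with $L_{f_j}r_i>0$. Regularity is an open condition. Let $Z$ be the set of irregular points of $K$.

*Thresholds.* Choose $c_p,\dots,c_0$ in this order. A transversal crossing of a level set by a trajectory is locally a smooth function of the initial point, and countably many such crossing maps describe all crossings. When $c_i$ is chosen, the countable family $\mathcal P_i$ of compositions of crossing maps for the levels $\{r_l=c_l\}$, $l>i$, is already fixed. We include the identity in it.

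Apply Lemma 2 to the functions
$$r_i(P(x)),\qquad r_i\big(\phi^j_t(P(x))\big),\qquad P\in\mathcal P_i,\ j>i,$$
where $\phi^j$ is the flow of $f_j$. Choose $c_i$ so that its conclusion holds for all of them.

Consider the first failure of regularity in an itinerary. A start on a threshold is accounted for by the first family, with $P$ the identity. A tangency is accounted for by the second family. A simultaneous transversal crossing of levels $i<i'$ is accounted for by the first family, with $P$ ending at level $i'$. Hence $\dim(E\cap Z)\le e-1$.

*Smoothing.* For $0<\eta<\bar c$, put $\chi_j=\chi((r_j-c_j)/\eta)$ and
$$\kappa^{(p)}=\kappa_p,\qquad \kappa^{(j)}=\chi_j\kappa_j+(1-\chi_j)\kappa^{(j+1)},\qquad\kappa=\kappa^{(0)}.$$
Along a regular itinerary, $\kappa$ equals the prescribed feedback away from the switches. Near a switch from $j$ to $i$, it is a convex combination of $\kappa_j$ and $\kappa_i$. Both strictly increase $r_i$, so the layer $c_i\le r_i\le c_i+\eta$ is crossed in time $O(\eta)$.

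By continuous dependence, each regular point has a neighborhood from which, for all small $\eta$, the $\kappa$-trajectories reach $\{b_0\ge c_0+\eta\}$. There $\kappa=\kappa_0$, so they go on to $\{b_0>2\bar c\}$. One $\eta$ serves a compact set of regular points. Apply Lemma 1 to the barrier $b_0-2\bar c$ with feedback $\kappa$. ∎

**Theorem 1.** *For system (1), every compact $K\subset\mathcal S(b_0)$ is covered by $d+1$ barriers. They stabilize $x^*$ if $b_0$ does.*

*Proof.* Start with $E_0=K$. Apply Proposition 1 to $E_{k-1}$ to obtain $Z_k$, and put $E_k=E_{k-1}\cap Z_k$. Then $\dim E_k\le d-k$, so $E_{d+1}=\emptyset$. The relatively open sets $K\setminus Z_k$ therefore cover $K$. Shrink them to a compact cover, and take one barrier for each member. ∎

**Remark 1.** For stabilizing barriers, $d+1$ is optimal. Take $\dot x=u$ with $|u|\le1$ on the $d$-torus, and $K=X$. Each basin is open and contractible in $X$, and $d+1$ such sets are needed to cover the torus.

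## IV. Barrier design for mechanical systems

We now remove one barrier for system (2) with $n\ge2$. The idea is to make all the exceptional sets consist of arcs of one common flow. Their intersection then cannot have dimension zero unless it is empty.

Fix $x^*=(q^*,0)$ and a compact $K\subset\operatorname{int}\mathcal V$. Choose an open $G\supset K\cup\{x^*\}$ and a compact $K'\subset\operatorname{int}\mathcal V$ with $\overline G\subset\operatorname{int}K'$. Put $O=\operatorname{int}K'\setminus\overline G$.

### A. The common flow

A *flat chart* is an open set $W\subset O$ with configuration coordinates $(s,y)\in\mathbb R\times\mathbb R^{n-1}$ that has two properties: $\dot s>0$ on $W$, and a smooth *flat input* with values in $\operatorname{int}U$ produces $\ddot s=0$, $\ddot y=0$. Normal coordinates give a flat chart around every point of $O$ with $v\ne0$.

On $W$ we use the state coordinates $s$, $y$, $y'=\dot y/\dot s$ and $\sigma=\dot s$. A *plate* is a compact coordinate box in a hypersurface $\{s=\text{const}\}$ of $W$. Every trajectory is transversal to a plate, whatever its input.

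**Lemma 5.** *There are a feedback $\bar\kappa$, an open neighborhood $D\subset G$ of $x^*$, and finitely many disjoint plates such that, under $\bar\kappa$:*

1. *$x^*$ is exponentially stable, and $D$ is forward invariant and attracted to $x^*$;*
2. *$\bar\kappa$ is the flat input near each plate;*
3. *every trajectory from $\overline G$ enters $D$ or meets a plate.*

*Proof.* Let $L$ be the projection of $K'$ to $Q$. Choose a connected open $Q'\supset L$ with compact closure in $Q$. Since $Q$ is connected and noncompact, $Q'\ne L$. Take a Morse function with a local minimum at $q^*$. As $n\ge2$, a diffeomorphism supported in $Q'$ fixes $q^*$ and moves the finitely many other critical points in $Q'$ out of $L$. Call the resulting function $\Psi$.

For small $k_0>0$, some feedback $\kappa_0$ equals $-k_0B^\dagger(\operatorname{grad}\Psi+v)$ on $K'$. There,
$$\tfrac{d}{dt}\big(\tfrac12|v|^2+k_0\Psi\big)=-k_0|v|^2.$$
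The linearization at $x^*$ is stable, which gives $D$. By LaSalle's principle, a trajectory that stays in $K'$ tends to $x^*$. Every other trajectory from $\overline G$ passes through $O$, and does so with $v\ne0$ at some time.

The points of $\overline G$ that never enter $D$ form a compact set. Write it as a finite union of compact sets $L_i$ such that all trajectories from $L_i$ meet one flat chart $W_i$. Suppose plates have been chosen for $L_1,\dots,L_{i-1}$. A trajectory from $x\in L_i$ meets them only at isolated times, so it passes through a point of $W_i$ on none of them. A small plate centered there misses the earlier plates, and all trajectories starting near $x$ cross its relative interior. Both facts survive a small change of its level $s$. Select finitely many such plates for $L_i$ and make their levels distinct.

Finally, interpolate between $\kappa_0$ and the flat input within distance $\rho$ of each plate. On a bounded time interval, a trajectory crosses these neighborhoods a bounded number of times, each in time $O(\rho)$. By Gronwall's inequality the new trajectories converge to the old ones as $\rho\to0$. Entering $D$ and crossing the relative interior of a plate are stable events, so property 3 holds for small $\rho$. ∎

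From now on, $\phi_t$ is the flow of $\bar\kappa$.

### B. Funnels behind the plates

Place a plate at $s=0$ and let $h>0$. The $2n-1$ components of
$$y+(3h-s)y',\qquad y+(5h-s)y',\qquad\sigma \tag{5}$$
are constant along the flat flow, and together with $s$ they are coordinates. Cut their range into cubes by the hyperplanes on which one component lies in $c+2\delta\mathbb Z$.

For each closed cube whose section at $s=0$ meets the plate, call $\text{cube}\times\{0\le s\le6h\}$ a *funnel*. Its *mouth* is the open cube at $s=0$, and its *tip* is the center at $s=6h$. Take $h$ small, and then $\delta$ small. For every offset $c$, the funnels then lie where $\bar\kappa$ is flat, and funnels of different plates are disjoint. Let $F$ be their union. It contains the plates and misses $\overline G$.

In one funnel, let $(a,p,\zeta)$ be the deviations of $y+(4h-s)y'$, $y'$ and $\sigma$ from their central values. The cube is
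$$|a_l|+h|p_l|\le\delta\quad(1\le l\le n-1),\qquad|\zeta|\le\delta.$$
With primes denoting $d/ds$, we have $a'=(4h-s)p'$. By full actuation, any values of $p'$ and $\zeta'$ are produced by an input that depends smoothly on them and is flat when they vanish. For $0<\varepsilon<1$, put
$$\beta_1=1-(1-\varepsilon)\chi\Big(\frac{s-h}{h}\Big),\qquad\beta_2=1-(1-\varepsilon)\chi\Big(\frac{s-3h}{2h}\Big),$$
and impose
$$p'=\frac{\beta_1'}{\beta_1}\,\frac{a}{4h-s}+\frac{\beta_2'}{\beta_2}\,p,\qquad\zeta'=\frac{\beta_1'}{\beta_1}\,\zeta. \tag{6}$$
This law is smooth, since $\beta_1'$ vanishes outside $[h,2h]$. It is the flat input outside $[h,5h]$.

**Lemma 6.** *For small $\delta$, the solutions of (6) starting in the mouth stay in the open cube and use inputs in $\operatorname{int}U$. As $\varepsilon\to0$, they converge uniformly to limit solutions that end at the tip. For $s\ge2h$, the limit solutions lie in a compact sheet of dimension at most $n$.*

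*Proof.* On $[0,3h]$,
$$a=\beta_1a(0),\qquad\zeta=\beta_1\zeta(0),\qquad p'=\beta_1'a(0)/(4h-s).$$
Thus $|a_l|$ decreases at the rate $(4h-s)|p_l'|\ge h|p_l'|$.

On $[3h,6h]$, $\zeta$ is constant and $p=\beta_2p(3h)$. Here $h|p_l|$ decreases at the rate $h|p_l'|\ge|a_l'|$, because $p'$ is supported where $|4h-s|\le h$. Hence $|a_l|+h|p_l|$ and $|\zeta|$ never increase.

The same formulas give $|p'|+|\zeta'|\le C_h\delta$ uniformly in $\varepsilon$, which proves the claim on inputs. They also extend continuously to $\varepsilon=0$. Since $\beta_2'$ is symmetric about $4h$, we have $a(6h)=a(3h)$. The final state is therefore $\varepsilon\,(a(0),p(3h),\zeta(0))$. For $\varepsilon=0$ and $s\ge2h$, the state is determined by $s$ and $p(2h)\in\mathbb R^{n-1}$. ∎

Let $\Sigma\subset F$ be the union of these sheets.

### C. Construction of one feedback

Call a relatively closed set $E\subset G$ *saturated* if each $x\in E$ satisfies $\phi_{-t}(x)\in E$ for all sufficiently small $t\ge0$. The intersection of two saturated sets is saturated.

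**Proposition 2.** *Let $E$ be saturated, with $\dim E\le e$ for an integer $e\ge1$. There is a saturated $Z$ with $x^*\notin Z$ and $\dim(E\cap Z)\le e-1$ such that one barrier stabilizing $x^*$ covers any given compact $C\subset G\setminus Z$.*

*Proof.* **Step 1: limit paths.** Let $G^\circ$ be the set of $x\in G$ whose $\phi$-trajectory either enters $D$ without meeting $F$, or first meets $F$ in a mouth. This set is open. By Lemma 5, every other trajectory from $G$ first meets $F$ at $s=0$ on a grid hyperplane. Apply Lemma 2 to the functions (5), composed with the countably many local crossing maps onto $\{s=0\}$. This gives an offset $c$ with
$$\dim(E\setminus G^\circ)\le e-1. \tag{7}$$

For $x\in G^\circ$, define a compact path $\Lambda(x)$. In the first case it is the forward trajectory together with $x^*$. In the second it is the trajectory up to the mouth, followed by the limit solution up to the tip. It depends continuously on $x$ in the Hausdorff metric.

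Outside $\Sigma\cup\{x^*\}$, these paths are trajectories of a single smooth vector field. That field is $f_{\bar\kappa}$ on $X\setminus F$, and is given by (6) with $\varepsilon=0$ on the open cubes for $0\le s<2h$. Denote its flow by $\hat\phi$. Put
$$Y=\Sigma\ \text{ if }e\ge3,\qquad Y=\Sigma\cup\bigcup_{x\in E\cap G^\circ}\Lambda(x)\ \text{ if }e\le2.$$
By saturation, each point $\hat\phi_t(x)$ with $x\in E$ equals $\hat\phi_{t'}(x')$ for some $x'\in E$ and some rational $t'$. These points therefore form a set of dimension at most $e$. In both cases $Y$ is $\sigma$-compact and
$$\dim Y\le\max(n,2)\le2n-2.$$

**Step 2: return curves.** From each tip, follow $\phi$ for a short time. Apart from the tip, this initial piece misses $F$ and every path $\Lambda(x)$, since its backward trajectory meets $F$ before it can reach $G$.

The end of the piece is in $\operatorname{int}\mathcal V$, so by Lemma 3 it can be steered into $D$. Approximate the steering input in $L^1$ by a smooth input in $\operatorname{int}U$, and blend it with $\bar\kappa$ on short intervals at both ends. This gives a smooth trajectory $\gamma_i:[0,\infty)\to X$ from the $i$th tip that tends to $x^*$. It follows $\bar\kappa$ outside a compact interval $I_i\subset(0,\infty)$, and its tail lies in $D$.

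By interpolating configuration curves over a unit time interval, the tail can be replaced by any nearby $\phi$-trajectory. We may thus assume that the tails start outside $Y\cup\{x^*\}$ and lie on distinct orbits. Now apply Lemma 7 of the Appendix on each $I_i$ in turn, avoiding $Y$, $x^*$, all initial pieces and tails, and the curves already treated. The $\gamma_i$ become disjoint injective immersions, and the compact set
$$\Gamma=\bigcup_i\gamma_i(I_i)$$
misses $Y\cup\{x^*\}$.

**Step 3: the exceptional set.** Define
$$Z=(G\setminus G^\circ)\cup\{x\in G^\circ:\Lambda(x)\cap\Gamma\ne\emptyset\}.$$
This set is relatively closed and omits $x^*$. It is saturated, because moving $x$ slightly backward in $G$ only lengthens its path.

If $e\le2$, the second part of $Z$ misses $E$, since $\Gamma\cap Y=\emptyset$. If $e\ge3$, that part lies in the union of the backward $\hat\phi$-trajectories from $\Gamma$, so its dimension is at most $2\le e-1$. Together with (7), this gives $\dim(E\cap Z)\le e-1$.

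**Step 4: the feedback.** The compact set $\Lambda=\bigcup_{x\in C}\Lambda(x)$ misses $\Gamma$. Choose an open $\Omega\supset\Gamma$ whose closure misses $\Lambda\cup\{x^*\}$.

The curves $\gamma_i$ are disjoint, embedded, and accumulate only at $x^*$. The difference between their inputs and $\bar\kappa$ is supported in $\Gamma$. Extend it smoothly to $X$ and cut it off close to $\Gamma$. This gives a function $\mu_1$, supported in $\Omega$, such that $\bar\kappa+\mu_1$ is a feedback with every $\gamma_i$ as a trajectory.

Let $F'$ be the part of $F$ with $h\le s\le5h$. The curves $\gamma_i$ and the point $x^*$ lie in the open set $\Omega\cup(X\setminus F')$. By continuous dependence and the stability of $x^*$, every trajectory of $\bar\kappa+\mu_1$ that starts close enough to a tip stays in this open set and tends to $x^*$.

In the paths from $C$, replace the limit solutions by solutions of (6). For small $\varepsilon>0$, the new paths miss $\overline\Omega$, and those that enter a funnel end close enough to its tip. Their parts in $F'$ form a compact subset of the open cubes on which the input (6) lies in $\operatorname{int}U$. Let $\mu_2$ be the difference between that input and $\bar\kappa$, multiplied by a cutoff that equals one on this compact set and is supported close to it. Then $\mu_2$ vanishes outside $F'\setminus\overline\Omega$, and
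$$\kappa=\bar\kappa+\mu_1+\mu_2$$
is a feedback.

A $\kappa$-trajectory from $C$ follows its new path, on which $\mu_1=0$. If this path ends near a tip, the trajectory then follows $\bar\kappa+\mu_1$ in a set where $\mu_2=0$. In either case it tends to $x^*$. Near $x^*$ we have $\kappa=\bar\kappa$, so a quadratic Lyapunov function gives a small stabilizing barrier. Lemma 1 enlarges it to cover $C$. ∎

**Theorem 2.** *Consider system (2) with $n\ge2$, a point $q^*\in Q$, and a compact set $K\subset\operatorname{int}\mathcal V$.*

1. *$K$ is covered by $2n$ barriers that stabilize $(q^*,0)$.*
2. *For $1\le k<2n$, there is a compact $E\subset K$ with $\dim E\le2n-k$ such that $k$ such barriers cover any given compact subset of $K\setminus E$.*

*Proof.* Start with $E_0=G$. Apply Proposition 2 to $E_{k-1}$ to obtain $Z_k$, and put $E_k=E_{k-1}\cap Z_k$. Each $E_k$ is saturated, and $\dim E_k\le2n-k$. A compact subset of $G\setminus E_k$ is a union of $k$ compact sets $C_i\subset G\setminus Z_i$. This proves part 2 with $E=E_k\cap K$.

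Suppose $x\in E_{2n}$. Then $x\ne x^*$, so by Lemma 5 it is not an equilibrium of $\phi$. By saturation, $E_{2n}$ contains a nonconstant arc, which contradicts $\dim E_{2n}\le0$. Hence $E_{2n}=\emptyset$, and part 1 follows. ∎

## V. Lower bound and attitude maneuvers

We now construct $2n$ cells that cannot be merged at all. Here a *cell* is an open geodesic ball of radius $\theta$ for a fixed Riemannian metric on $M$, with $\theta$ below the injectivity radius. This metric need not be the kinetic one.

**Theorem 3.** *Consider system (2) with $n\ge2$, and let $U$ be a Euclidean ball centered at zero. There are $2n$ cells with connected union $Q\ne M$, and a compact $K\subset\operatorname{int}\mathcal V$, with the following property. If $1\le k<2n$, $E\subset K$ is compact, and every compact subset of $K\setminus E$ is covered by $k$ barriers, then $\dim E\ge2n-k$. In particular, $\mathcal N(K)=2n$.*

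*Proof.* **Step 1: a flat model.** Consider $\ddot q=u$, $|u|\le1$, in $\mathbb R^n$, near the state $x_0=(0,e_1)$. For small $\alpha$, choose unit vectors $\nu_1,\dots,\nu_{2n}$ within distance $\alpha$ of $-e_1$ and at mutual distances greater than $\alpha/(4n)$. Put
$$t_j=-\nu_j\cdot e_1,\qquad H_j=\{q:\nu_j\cdot q+t_j^2/2>0\},\qquad I=[1-\alpha^2,1+\alpha^2].$$
Each $t_j$ is interior to $I$.

We can also make the vectors $(\nu_j,t_j\nu_j)\in\mathbb R^{2n}$ independent. Indeed, a relation $a\cdot\nu=(\nu\cdot e_1)(c\cdot\nu)$ on an open part of the sphere holds on the whole sphere by analyticity. Comparing $\nu$ with $-\nu$ gives $a=c=0$. So the $\nu_j$ can be chosen one at a time, each new vector lying outside the span of the previous ones.

The positions reachable from $x_0$ at time $t$ are $te_1+\frac{t^2}2w$ with $|w|\le1$. Such a position lies in $\overline{H_j}$ only if
$$|w-\nu_j|^2\le2(1-\nu_j\cdot w)\le2(1-t_j/t)^2.$$
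For $t\in I$ this forces $|w-\nu_j|=O(\alpha^2)$. Fix $\alpha$ so small that it cannot hold for two indices.

The braking margins
$$\psi_j(q,v)=\nu_j\cdot q+t_j^2/2-(\nu_j\cdot v)^2/2$$
vanish at $x_0$ and have differentials $(\nu_j,t_j\nu_j)$ there. They are therefore local coordinates. Define the simplices
$$\Delta_\varepsilon=\Big\{\psi_j=\varepsilon\Big(\lambda_j-\frac1{4n}\Big)\text{ for all }j:\ \lambda\ge0,\ \sum\lambda_j=1\Big\},$$
and let $K=\bigcup_{\varepsilon_0\le\varepsilon\le2\varepsilon_0}\Delta_\varepsilon$. For small $\varepsilon_0$, the following hold with margins that are uniform on $K$.

- **(a)** Each state can be brought to rest inside one $H_j$, in bounded time and with $|\ddot q|<1$. Indeed, some $\lambda_j\ge1/(2n)$, so $\psi_j\ge\varepsilon_0/(4n)$. Brake along $\nu_j$ at nearly full strength, and then remove the tangential velocity.
- **(b)** At a time in $I$, no trajectory from $K$ lies in two of the sets $\overline{H_j}$.
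- **(c)** If $\lambda_j=0$, every trajectory is outside $\overline{H_j}$ at the time $t=-\nu_j\cdot v\in I$. Indeed, $\nu_j\cdot q(t)+t_j^2/2\le\psi_j\le-\varepsilon_0/(4n)$.

**Step 2: transfer to $M$.** Choose coordinates at a point $q_0$ in which the ellipsoid $B(q_0)U$ is the unit ball. Measure length in units of $\ell$ and time in units of $\sqrt\ell$. On bounded sets, (2) becomes $\ddot q=B(q_0)u+O(\ell)$.

Let $S_j$ be the cell tangent to $\partial H_j$ at $-\frac12t_j^2\nu_j$, on the side of $H_j$. On bounded sets in the scaled coordinates, its boundary is within $O(\ell)$ of $\partial H_j$. For small $\ell$, all the cells contain the origin and omit the point $e_1$. Thus $Q=\bigcup_jS_j$ is connected and differs from $M$.

For small $\ell$, statements (b) and (c) hold with $S_j$ in place of $H_j$. By full actuation, the curves in (a) are admissible trajectories of (2), and they stay in $Q$. Lemma 3 gives $K\subset\operatorname{int}\mathcal V$.

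**Step 3: labels.** Let $b$ be a barrier and $x\in K\cap C_b$. The closed-loop trajectory from $x$ stays in $Q$. By (b) and the connectedness of $I$, it lies in one and the same cell $S_j$ throughout $I$. We say that $b$ gives $x$ the label $j$. By continuous dependence, this label is locally constant on $K\cap C_b$. By (c), it is never $j$ when $\lambda_j=0$.

Suppose $\dim E<2n-k$. Slicing by $\varepsilon=2\sum\psi_j$ gives a simplex $\Delta=\Delta_\varepsilon$ with $\mathcal H^{2n-k-1}(E\cap\Delta)=0$. By Szpilrajn's theorem, $E\cap\Delta$ has a finite cover by small compact sets of multiplicity at most $2n-k-1$. Thicken them slightly, keeping this multiplicity, so that they cover a neighborhood of $E\cap\Delta$ in $\Delta$. Each is small enough to miss some facet $\lambda_j=0$, and we give all its points one such label $j$. By hypothesis, $k$ barriers cover the rest of $\Delta$.

Let $F_j$ be the set of points of $\Delta$ that receive label $j$ from a barrier or from a small set. These sets are closed, they cover $\Delta$, and $F_j$ misses the facet $\lambda_j=0$. By the KKM lemma, some point receives all $2n$ labels. But a point receives at most $k+(2n-k-1)$ labels, a contradiction.

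Taking $E=\emptyset$ gives $\mathcal N(K)\ge2n$, and Theorem 2 gives equality. ∎

**Corollary 1.** *Consider the rigid body (3) with any inertia matrix and a torque limit $|u|\le\bar u$, where $\bar u>0$.*

1. *Let $Q\subsetneq SO(3)$ be connected and open, and let $R_f\in Q$. Six barriers that stabilize $(R_f,0)$ cover any given compact subset of $\operatorname{int}\mathcal V$.*
2. *For every $\theta\in(0,\pi/2)$, there is a connected union of six cells of angular radius $\theta$ for which some compact subset of $\operatorname{int}\mathcal V$ is not covered by any five barriers.*

*Proof.* Apply Theorems 2 and 3 with $n=3$. ∎

**Remark 2.** Step 3 uses only continuous dependence on the initial state. The lower bound therefore also applies to closed sets kept safe by locally Lipschitz backup controllers, time-varying controllers, or continuously initialized dynamic controllers. It further applies to $C^1$ barrier functions with a compact safe set, a regular zero level and a non-strict inequality. Adding a small smooth inward field to $f$ makes the inequality strict, and (b) and (c) survive this perturbation.

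**Remark 3.** The obstruction comes from the torque limit. With unlimited torque, the input $-B^\dagger\operatorname{grad}\Psi$, for a proper function $\Psi\ge0$ on $Q$, keeps every state safe. Nor is the topology of the safe set responsible. The six cells are geodesically convex and share a point, so $Q$ and $\operatorname{int}\mathcal V$ are contractible. We do not claim that their centers satisfy the separation rule of the sampling grid in [1].

## VI. Conclusion

For fully actuated systems of the form (2) with $n\ge2$ and norm-bounded inputs, the worst-case number of smooth barrier functions needed to certify a compact part of the interior of the viability kernel is exactly $2n$. For attitude maneuvers, one can select one of six smooth feedbacks at the initial time and converge safely to the target without switching. In the worst case, each barrier function gains exactly one codimension on the uncertified states. The upper bounds are existence results: the barriers depend on the compact set, and we give no bound on their derivatives or on the cost of computing them.

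## Appendix

**Proof of Lemma 2.** Let
$$A=\{(x,F(x,t)):x\in E,\ \partial_tF(x,t)=0\}.$$
We show that $\dim A\le e$. Fix $k\ge1$. The points where $\partial_t^jF=0\ne\partial_t^{j+1}F$ for some $1\le j<k$ lie on countably many smooth graphs $t=t(x)$. They contribute a set of dimension at most $e$.

At the remaining critical points, the first $k$ derivatives in $t$ vanish. On a compact coordinate box, Taylor's formula at such a point gives
$$|F(x',t')-F(x,t)|\le C\big(|x-x'|+|t-t'|^k\big).$$
Above a subset of $E$ of diameter $\rho$, their contribution is thus covered by $O(\rho^{-1/k})$ sets of diameter $O(\rho)$. Its dimension is at most $e+1/k$. Letting $k\to\infty$ gives $\dim A\le e$.

Now slice $A$ by its last coordinate. Use a sequence of exponents $\beta\downarrow e$ if $e\ge1$, and $\beta=1$ if $e=0$. ∎

**Proof of Lemma 3.** Let $\mathcal S$ be the set of states that can be steered to $x^*$. Any two rest states are joined by traversing slowly a smooth path in $Q$ with zero end velocities. A state close to a rest state can be stopped along $\exp_q((t-t^2/2)v)$, $0\le t\le1$. Hence $\mathcal S$ contains a neighborhood of $x^*$, and by continuous dependence it is open. Thus $\mathcal S\subset\operatorname{int}\mathcal V$.

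Let $\gamma$ be a configuration curve in $Q$ with input $w$, defined on $[0,\infty)$ and starting from $(q,v)$. Since $\overline Q$ and $U$ are compact, $|B^\dagger\gamma'(\tau)|\le C(1+\tau)$. The curve $\gamma(\tau(t))$ is produced by the input
$$\dot\tau^2w+\ddot\tau B^\dagger\gamma'.$$
Take $\tau(0)=0$, $\dot\tau(0)=\lambda<1$ and $\ddot\tau=-a/(1+\tau)$. For small $a>0$, this input lies in $\lambda^2U+(1-\lambda^2)U=U$. Moreover,
$$\dot\tau^2=\lambda^2-2a\log(1+\tau).$$
So $\tau$ stays bounded and $\dot\tau$ reaches zero in finite time. Hence $(q,\lambda v)\in\mathcal S$. Every interior point of $\mathcal V$ has this form. ∎

**Lemma 7.** *Let $n\ge2$, and let $q:I\to Q$ be a smooth trajectory of (2) on a compact interval, with smooth input in $\operatorname{int}U$. Let $Y\subset TQ$ be $\sigma$-compact with $\dim Y\le2n-2$. There is another such trajectory, agreeing with it and with its input to infinite order at both ends, whose lift $(q,\dot q)$ is an injective immersion on $\operatorname{int}I$ and misses $Y$ there.*

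*Proof.* Add the zero section, of dimension $n\le2n-2$, to $Y$. A lift that misses it is an immersion. The smooth curves with the given end jets form a Baire space. It suffices to impose countably many open conditions of two types:

- the lift of a compact interval $I'\subset\operatorname{int}I$ misses a compact set $Y'\subset Y$;
- the lifts of two disjoint compact intervals $I',I''\subset\operatorname{int}I$ are disjoint.

To prove density, subdivide $I'$ into pieces that lie in charts and treat them one at a time. On a piece, add $a+tb$ to the curve, with a cutoff that equals one near the piece. The parameters $(a,b)\in\mathbb R^{2n}$ for which the lift meets $Y'$ lie in a smooth image of a subset of $I'\times Y'$. That image has dimension at most $2n-1$, so arbitrarily small parameters avoid it. For the second type, let the cutoff vanish near $I''$ and take $Y'$ to be the lift of $I''$.

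The perturbed curve $\tilde q$ is produced by the input $u+B^\dagger(\nabla_{\dot{\tilde q}}\dot{\tilde q}-Bu)$, with $B$ evaluated at $\tilde q$. For small perturbations this input stays in $\operatorname{int}U$. ∎
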